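# A short proof of the validity and dominance results for the PQR formulation of the Hamiltonian p-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bektaş, Gouveia and Santos introduced the PQR formulation of the asymmetric Hamiltonian p-median problem, with two-node circuits allowed. They showed that it is valid and that it implies the subtour and path elimination constraints on arc and depot variables. They also showed that a multi-commodity flow model dominates both it and a node-depot assignment model. This paper gives a short, self-contained proof of these results. The three families of cut constraints in the PQR formulation all follow from one estimate of the flow that enters a node set. Validity is then a consequence of dominance, so no lifting argument is needed. The same estimate yields multi-cut inequalities for sets of depots, and a 12-node example shows that the linear programming relaxation of the PQR formulation does not imply them in general.

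**Keywords:** Combinatorial optimization; Hamiltonian p-median; multi-cut inequalities; extended formulations; linear programming relaxation.

## 1 Introduction

Given a directed graph with arc costs and an integer $p\ge 1$, the asymmetric *Hamiltonian p-median problem* (HpMP) asks for a cheapest family of exactly $p$ node-disjoint circuits that together visit every node. Circuits with two nodes are allowed.

The problem goes back to Branco & Coelho (1990). For its symmetric version, Gollowitzer et al. (2014) compared several models and separated the constraints that allow at most $p$ circuits, called $(\le p)$ constraints, from the $(\ge p)$ constraints that force at least $p$. Erdoğan et al. (2016) strengthened one of these models. Later work on the symmetric version includes the compact formulations of Barbato et al. (2023) and the polyhedral study of Barbato & Gouveia (2023). For directed graphs, Bektaş et al. (2019), henceforth BGS, proposed the PQR formulation. It selects an *acting depot* on each circuit and adapts the multi-cut inequalities of Bektaş et al. (2017).

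The theory of this formulation is developed in ten propositions of BGS, which treat the families of inequalities one at a time. Validity is shown by a direct argument for one family and by lifting for the other two. Dominance takes further, separate calculations. The longest of these, their Proposition 10, omits an algebraic step and has to be repeated with reversed cuts.

Our proof replaces this with two observations. First, all three PQR families are bounds on the same quantity, the flow of depot $k$ into a set $S\setminus\{k\}$. Second, the models form a closed chain. Every HpMP solution visibly satisfies the strongest model, each model implies the next, and every binary solution of the weakest model is an HpMP solution. Validity of the PQR inequalities therefore needs no proof of its own.

The models and the main theorem are due to BGS, as is the device of adding flow constraints over depots. The one-line derivations in Sections 3.3 and 3.4 are condensed forms of their calculations. Our contribution is the common estimate of Section 3.1, its use in Section 3.2, and the arrangement of the argument. Our benchmark for simplicity is BGS, which has the only proofs of these results known to us. The thesis of Santos (2019) also treats the HpMP, but we have not seen its full text.

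Section 2 defines the models and states the theorem, and Section 3 proves it. Section 4 covers projection, separation and the inequalities for sets of depots. Section 5 concludes.

## 2 Formulations for the HpMP

Let $G=(V,A)$ be a complete directed graph without loops on $n\ge2$ nodes. An incomplete graph is handled by fixing the variables of missing arcs to zero. For a vector $u$ indexed by arcs, put $u_{ii}=0$ and
$$u(S,T)=\sum_{i\in S,\,j\in T}u_{ij},\qquad u(S)=u(S,S).$$
For a vector $y$ indexed by nodes, put $y(S)=\sum_{i\in S}y_i$. We write $i$ for $\{i\}$, and we allow parts of a partition to be empty. The letter $p$ without subscripts or arguments is always the number of circuits.

Each model minimizes $\sum c_{ij}x_{ij}$ over binary variables. In its linear programming (LP) relaxation the variables range over $[0,1]$. One model *dominates* another if its LP relaxation implies all constraints of the other.

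A *marked cover* is an HpMP solution with one node of each circuit chosen as its depot. The other nodes are clients. A marked cover is encoded as follows:

- $x$ indicates the used arcs, and $y$ indicates the depots.
- $p_{ij}$ indicates a used arc leaving a depot, $q_{ij}$ a used arc entering a depot, and $r_{ij}$ a used arc between two clients.
- $z^k$ indicates the arcs of the circuit of depot $k$, and $v_k^i$ indicates that node $i$ lies on that circuit. Both vanish if $k$ is a client.

### 2.1 The PQR formulation

The PQR formulation consists of the equations
$$x_{ij}=p_{ij}+q_{ij}+r_{ij}\qquad\forall (i,j)\in A \tag{1}$$
$$x(i,V)=x(V,i)=1\qquad\forall i\in V \tag{2}$$
$$y(V)=p \tag{3}$$
$$p(i,V)=q(V,i)=y_i\qquad\forall i\in V, \tag{4}$$
the multi-cut $(\ge p)$ constraints
$$q(S',i)+r(S',S)+p(i,S)\ge y_i\qquad\forall i\in V,\ \forall\text{ partitions }(S',S)\text{ of }V\setminus i, \tag{5}$$
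and, for all partitions $(S',S)$ of $V$ and all $i\in S$, the $(\le p)$ constraints
$$p(V,S)+r(S',S)\ge 1-p(i,S') \tag{6}$$
$$p(V,S)+r(S',S)\ge 1-q(S',i). \tag{7}$$
BGS also use the additional inequalities
$$p(V,S)+r(S',S)\ge1\qquad\forall\text{ partitions }(S',S)\text{ of }V:\ |S|>p. \tag{8}$$

Summing (2) over any node set $S$ and using (1) and (4) gives
$$p(V,S)+r(V,S)=|S|-y(S). \tag{9}$$
The left-hand side of (6)–(8) is therefore $|S|-y(S)-r(S)$. By (4), these three families are equivalent to the forms in which BGS first state them. Those forms say that $y(S\setminus i)+r(S)$ plus, respectively, $p(i,S)$, $q(S,i)$ or $y_i$ is at most $|S|-1$.

### 2.2 A formulation in the (x, y)-space

The x-y model consists of (2), (3) and
$$x(S)\le|S|-1+y(S)\qquad\forall\,\emptyset\ne S\subseteq V \tag{10}$$
$$x(S',i)+x(S',S)+x(i,S)\ge y_i+y(I)-|I|, \tag{11}$$
where (11) is imposed for all $i\in V$ and all partitions $(S',S,I)$ of $V\setminus i$ with $|I|=p-1$. By (1), the inequality
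$$q(S',i)+r(S',S)+p(i,S)\ge y_i+y(I)-|I| \tag{12}$$
is at least as strong as (11).

### 2.3 Formulations with flow and assignment variables

The system 3I has one nonnegative circulation $z^k$ for each $k\in V$:
$$z^k(i,V)=z^k(V,i)\quad\forall i\in V,\qquad z^k(k,V)=y_k \tag{13}$$
$$z^k_{kj}\le p_{kj},\qquad z^k_{jk}\le q_{jk}\qquad\forall j\ne k \tag{14}$$
$$z^k_{ij}\le r_{ij}\qquad\forall (i,j)\in A:\ i,j\ne k. \tag{15}$$
The condition $i,j\neq k$ is implicit in the layered graph of BGS. The system 3I⁺ replaces (15) by the stronger constraints
$$\sum_{k\ne i,j}z^k_{ij}\le r_{ij}\qquad\forall(i,j)\in A. \tag{16}$$

Write $v_K^i=\sum_{k\in K}v_k^i$. The PQRz⁺-v model consists of (1)–(4), the system 3I⁺ and
$$v_k^i=z^k(i,V)\qquad\forall k,i\in V \tag{17}$$
$$v_i^i=y_i,\qquad v_V^i=1,\qquad v_k^i\le y_k\qquad\forall k,i\in V \tag{18}$$
$$z^k(S',S)\ge v_k^i\qquad\forall\text{ partitions }(S',S)\text{ of }V,\ k\in S',\ i\in S. \tag{19}$$

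The x-v model is the directed version of the model of Erdoğan et al. (2016). It consists of (2), (3), (18) and
$$x(S',S)\ge v_{S'}^i\qquad\forall\text{ partitions }(S',S)\text{ of }V,\ i\in S \tag{20}$$
$$v_K^i+x_{ij}\le v_K^j+1\qquad\forall(i,j)\in A,\ K\subseteq V\setminus j. \tag{21}$$
BGS generalize (20) by partitioning $S'$ and choosing a node of $S$ for each part. Their family is equivalent to
$$x(S',S)\ge\sum_{k\in S'}\max_{i\in S}v_k^i\qquad\forall\text{ partitions }(S',S)\text{ of }V:\ S\ne\emptyset. \tag{22}$$

### 2.4 The main result

**Theorem 1** (BGS).

*(a) The LP relaxation of PQRz⁺-v implies (5)–(7) and (20)–(22), so this model dominates both PQR and x-v. Moreover, (5) follows from 3I alone, and (21) follows from 3I⁺ with (1), (2) and (17).*

*(b) The LP relaxation of PQR implies (10), and it implies (11) and (12) for sets $I$ of any size.*

*(c) The models PQRz⁺-v, PQR and x-y are valid: the encoding of every marked cover is feasible, and the $(x,y)$ part of every binary solution describes a marked cover. Every binary solution of PQR also satisfies (8).*

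Part (c) contains Propositions 1–3 of BGS, and part (b) contains their Propositions 4–6. Part (a) contains their Propositions 8–10 and one inclusion of their Proposition 7. The opposite inclusion is not needed for the theorem and is given in Section 4.1.

## 3 Proof of the main result

### 3.1 The flow entering a node set

Fix a partition $(S',S)$ of $V$. For every $k\in V$, on either side of the partition, let
$$e_k=z^k(S'\cup k,\ S\setminus k)$$
be the amount of $z^k$ that enters $S\setminus k$. In a marked cover, $e_k$ counts how often the circuit of depot $k$ enters the set of clients of $S$.

**Proposition 1.** *The system 3I implies, for every $k\in V$,*
$$y_k-\min\{p(k,S'),\,q(S',k)\}\ \le\ e_k\ \le\ p(k,S)+z^k(S'\setminus k,\ S\setminus k). \tag{23}$$

*Proof.* An arc entering $S\setminus k$ starts at $k$ or in $S'\setminus k$, so (14) gives the upper bound. All arcs from $k$ to $S$ enter $S\setminus k$, hence
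$$e_k\ge z^k(k,S)=y_k-z^k(k,S')\ge y_k-p(k,S').$$
Since $z^k$ is a circulation, $e_k$ is also the amount that leaves $S\setminus k$. All arcs from $S$ to $k$ leave this set, hence
$$e_k\ge z^k(S,k)=y_k-z^k(S',k)\ge y_k-q(S',k).\qquad\square$$

The last term of (23) involves no arc incident to $k$. Under 3I⁺ we can therefore add the upper bounds and apply (16):
$$\sum_{k\in K}e_k\le p(K,S)+r(S',S)\qquad\forall K\subseteq V. \tag{24}$$
Also, constraint (19) for the partition $(S'\cup k,\ S\setminus k)$ reads
$$e_k\ge v_k^i\qquad\forall i\in S\setminus k. \tag{25}$$

### 3.2 The constraints of the PQR formulation

For $k\in S'$, (23) and (15) give
$$y_k-q(S'\setminus k,\,k)\le e_k\le p(k,S)+r(S'\setminus k,\,S).$$
This is (5) for the partition $(S'\setminus k,\,S)$ of $V\setminus k$, and only 3I was used.

Now let $i\in S$. Take $K=V$ in (24), bound $e_i$ by (23), and bound every other $e_k$ by (25). Since $\sum_{k\ne i}v_k^i=1-y_i$ by (18),
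$$p(V,S)+r(S',S)\ \ge\ e_i+(1-y_i)\ \ge\ 1-\min\{p(i,S'),\,q(S',i)\}.$$
This gives both (6) and (7).

### 3.3 The constraints of the x-v model

Taking $K=S'$ in (24) and using (25) gives
$$x(S',S)\ge p(S',S)+r(S',S)\ge\sum_{k\in S'}\max_{i\in S}v_k^i.$$
This is (22), which implies (20).

For (21), let $g=\sum_{k\in K}z^k$. By (1), (14) and (16) we have $0\le g\le x$. Then (2), (13) and (17) give
$$x_{ij}=g_{ij}+(x-g)_{ij}\le g(V,j)+(x-g)(i,V)=v_K^j+1-v_K^i.$$
All remaining constraints of PQR and x-v belong to PQRz⁺-v. This proves (a).

### 3.4 The constraints of the x-y model

Let $i\in S$ and $S'=V\setminus S$. Writing $p(V,S)=p(S',S)+p(S)$ in (6), and using $p(S)+p(i,S')\le p(S,V)=y(S)$, we get
$$1\le p(S',S)+r(S',S)+y(S)\le x(S',S)+y(S).$$
This is (10), because $x(S',S)=|S|-x(S)$ by (2).

Next let $(S',S,I)$ partition $V\setminus i$, and apply (5) to $(S',\,S\cup I)$. Its left-hand side exceeds that of (12) by $r(S',I)+p(i,I)$, which is at most $|I|-y(I)$ by (9). Hence (12) holds, and so does (11). This proves (b).

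### 3.5 Validity

The encoding of a marked cover satisfies PQRz⁺-v. Constraint (19) says that a circuit which visits both $S'$ and $S$ has an arc from $S'$ to $S$, and the other constraints restate the encoding. By (a) and (b), the encoding also satisfies PQR and x-y.

Conversely, by (a) and (b), a binary solution of any of the three models gives a binary solution $(x,y)$ of the x-y model. By (2), $x$ is a set of disjoint circuits covering $V$. The node set of a circuit without a depot would violate (10).

Suppose that a circuit contains a depot $i$ and another depot. Let $I$ be the set of the $p-1$ depots other than $i$. Let $S'$ be the set of clients visited between $i$ and the next depot on the circuit, and let $S$ contain the remaining clients. Every used arc starting in $S'\cup i$ ends in $S'\cup I$, so (11) reads $0\ge1$. Thus each circuit has exactly one depot, and by (3) there are $p$ circuits.

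Finally, in a binary solution of PQR, a set $S$ with $|S|>p$ contains a client $i$. Then $p(i,S')=0$ by (4), and (6) becomes (8). This proves (c) and completes the proof of Theorem 1. $\square$

## 4 Further properties of the PQR formulation

### 4.1 Projection and separation

For completeness we include the two statements that rest on the max-flow/min-cut theorem (Ford & Fulkerson 1956). That theorem says that, for nonnegative capacities, the largest value of an $s$–$t$ flow equals the smallest total capacity of the arcs entering a node set that contains $t$ but not $s$. The converse half of the next proof is the argument of BGS, and we claim no simplification of it.

**Proposition 2.** *The projection of 3I, with all variables nonnegative, onto the $p$, $q$, $r$ and $y$ variables is described by (5) and nonnegativity.*

*Proof.* Section 3.2 shows that 3I implies (5). For the converse, fix $k$ and split it into a source, with outgoing capacities $p_{kj}$, and a sink, with incoming capacities $q_{jk}$. Give every other arc $(i,j)$ capacity $r_{ij}$. The cut capacities of this network are the left-hand sides of (5) for node $k$, so it carries a flow of value $y_k$. Merging the source and the sink turns this flow into $z^k$. $\square$

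Consequently, replacing (5) by 3I leaves the LP bound of PQR unchanged, and replacing it by 3I⁺ cannot lower the bound.

BGS separate (5) exactly, and they use a relaxed procedure for (6) and (7). Exact separation of these two families needs only a change of capacities.

**Proposition 3.** *At a nonnegative point, (5)–(7) can be separated exactly with $3n$ minimum cut computations.*

*Proof.* For (5), use the $n$ networks of Proposition 2. For (6), fix the sink $i$ and give the arcs of $G$ the capacities $r$. Add a source joined to each node $j$ with capacity $p(V,j)$, and raise the capacity of each arc $(j,i)$ by $p_{ij}$. The cut with sink side $S\ni i$ has capacity $p(V,S)+r(S',S)+p(i,S')$, so (6) holds for node $i$ exactly when the minimum cut is at least 1. For (7), use $q_{ji}$ in place of $p_{ij}$. $\square$

### 4.2 Multi-cut inequalities for sets of depots

For routing with fixed depots, Bektaş et al. (2017) derived generalized multi-cut inequalities from a flow system with shared capacities. Section 4.1 of BGS asks for an analogue in the PQR variables. Proposition 1 supplies one.

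**Proposition 4.** *The system 3I⁺ implies*
$$q(S',K)+r(S',S)+p(K,S)\ge y(K)\qquad\forall K\subseteq V,\ \forall\text{ partitions }(S',S)\text{ of }V. \tag{26}$$
*For $n=12$ and $p=4$, the LP relaxation of PQR does not imply (26).*

*Proof.* To obtain (26), add the bounds $e_k\ge y_k-q(S',k)$ over $k\in K$ and apply (24).

For the example, take depots $1,\dots,4$ with $y_k=1$, and clients $a_1,\dots,a_4,b_1,\dots,b_4$ with $y=0$. Set $p_{k,a_j}=q_{b_j,k}=\tfrac12$ when $k$ and $j$ both lie in $\{1,2\}$ or both lie in $\{3,4\}$. Set $r_{a_j,b_l}=\tfrac12$ when $j\equiv l\pmod 2$. Let all other $p$, $q$ and $r$ variables be zero, and define $x$ by (1). Then (2)–(4) hold.

For each depot $k$, send $\tfrac12$ around each of the two circuits $(k,a_j,b_j,k)$ with $p_{k,a_j}>0$. These flows satisfy 3I. Hence (5) holds, and (23) with (15) gives (6) and (7) whenever $i$ is a depot. Now let $i\in S$ be a client. If $S$ contains some $a_j$, then $p(V,S)\ge1$. Otherwise $i=b_l$ for some $l$, and $r(S',S)\ge r(V,b_l)=1$. So the point lies in the LP relaxation of PQR.

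For $K=\{1,2\}$ and $S=\{a_3,a_4,b_1,b_2\}$, inequality (26) reads $0+1+0\ge2$, which is false. $\square$

## 5 Conclusions

The validity and dominance results for the PQR formulation follow from the two-sided estimate (23) and a few one-line calculations. The proof of Theorem 1 uses no lifting, no reversed copy of an argument and no external theorem. We have not revisited the symmetry-breaking constraints of BGS, their computational results, or the non-dominance remarks that they state without proof. Whether the inequalities (26) are useful in a branch-and-cut algorithm remains to be tested.
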